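# Every Polygonal Region of the Plane Is the Majority Vote of Three Two-Layer Perceptrons

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many regions classifiable by two-layer threshold nets must be combined to produce an arbitrary polyhedral region, with no limit on the size of the first layer. In the plane the answer is three. Every finite union of closed convex polygons with interior is exactly the majority vote of three such regions, while some are not any Boolean function of two. This follows from a test, carried out on four points, that decides which combining rules implement all bounded polygonal labellings up to null sets. For $r$ labels the fewest inputs such a rule can have is $4\log_5r+O(\log\log r)$. In three dimensions no fixed number suffices. For bounded regions cut out by $m$ planes, classified up to null sets by a threshold output, the worst case has order exactly $m/\log m$.

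## §1 Introduction

By a *layer sum* on $\mathbb R^n$ we mean a function

$$f=c+\sum_j w_j\operatorname{sgn}\lambda_j ,$$

where the sum is finite and the $\lambda_j$ are nonconstant affine functions. This is the signal received by a neuron fed by one layer of threshold neurons, and $\{f>0\}$ is a *two-layer region*. Since $f$ takes finitely many values, we may adjust $c$ so that $f$ never vanishes. Except in Corollary A, we identify sets or functions that agree off a null set.

Let $K$ be a convex polytope. Adding to $f$ a large positive or negative multiple of the number of violated inequalities of $K$ leaves $f$ unchanged on $K$ and gives it a prescribed sign elsewhere. We call this *truncation*.

Finitely many hyperplanes divide $\mathbb R^n$ into open *cells*. A *polyhedral region* is a union of cells. A *labelling* $\chi$ gives each cell one of $r\ge2$ labels, and is *bounded* if it is constant outside a bounded set. A region is a labelling with values $+1$ inside and $-1$ outside.

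By a *rule* we mean a map $\Phi$ from the cube $\{\pm1\}^k$ to the labels. For $y\in\mathbb R^k$ with no zero coordinate, write $\Phi(y)=\Phi(\operatorname{sgn}y_1,\dots,\operatorname{sgn}y_k)$. The rule *implements* $\chi$ if

$$\chi=\Phi(f_1,\dots,f_k)$$

for some layer sums $f_i$. Thus $k$ is the width of the second layer of a net, and $\Phi$ is whatever the later layers compute. We call $\Phi$ *universal* if it implements every bounded labelling of the plane.

Much is known about $k=1$. Shonkwiler [1] proved that convex recursive deletion (CoRD) regions, the alternating differences of nested convex polytopes, are two-layer regions. Gibson [2] characterized the bounded planar two-layer regions whose bounding lines are in general position. Brightwell, Kenyon and Paugam-Moisy [3] analysed multiple points and found a non-local obstruction. At the other extreme, three layers classify every polyhedral region [4], [5], but these constructions spend one second-layer neuron on each convex piece.

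In this paper we ask how large $k$ has to be. The Main Theorem (§3) characterizes the universal rules. It shows that in the plane three neurons suffice regardless of the number of pieces, and that two do not. In §4 we find the exact order of growth for bounded regions of $\mathbb R^3$. Both results use a local test for separation (Main Lemma, §2), which develops the approach of [2], [3]: fix the jumps first and approximate a continuous correction afterwards. We give no bound on the first layer.

## §2 Local Separation

Identify $\mathbb R^n$ with the open upper hemisphere of $S^n$ by $x\mapsto(1,x)/|(1,x)|$. Affine functions become linear forms, and the constant $1$ becomes $\operatorname{sgn}x_0$. So layer sums are the restrictions of the odd functions $\sum w_j\operatorname{sgn}\lambda_j$ with $\lambda_j$ linear, and we use the same name for these. Near $v\in S^n$ we use central projection onto the tangent space, with $v$ as origin.

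**Definition.** A function on $S^n$ is *admissible* if it is a finite sum of terms $h(\pi x/|\pi x|)$, where $\pi:\mathbb R^{n+1}\to\mathbb R^d$ is linear and onto, $d\geq1$, and $h$ is continuous and odd on $S^{d-1}$.

**Lemma 1.** *Every admissible function is a uniform limit of layer sums, off a null set.*

*Proof.* It suffices to approximate $h$, and the case $d=1$ is trivial. For $d\ge2$, $h$ is a uniform limit of sums of spherical harmonics $Y$ of odd degree $p$. The Funk–Hecke formula [6] gives

$$\int\operatorname{sgn}\langle\xi,u\rangle\,Y(\xi)\,d\xi=\gamma_pY(u).$$

By Rodrigues' formula, $\gamma_p$ is a nonzero multiple of the $(p-1)$st derivative of $(1-t^2)^{p+(d-3)/2}$ at $0$. This is nonzero for odd $p$.

Cut the sphere into pieces of diameter at most $\varepsilon$, and on each piece replace $\xi$ inside the sign by a fixed point of that piece. The integral becomes a layer sum. The error is at most $2\max|Y|$ times the measure of the $\varepsilon$-neighbourhood of a great sphere. ∎

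**Definition.** A bounded function $G$ *separates $A$ from $B$ at $x$* if, for some neighbourhood $U$ of $x$,

$$\operatorname{ess\,inf}_{A\cap U}G>\operatorname{ess\,sup}_{B\cap U}G .$$

This is automatic if $A$ or $B$ misses $U$. It is unaffected by adding to $G$ a function continuous at $x$. We call a cone *pointed* if its closure contains no two opposite rays. Such a cone need not be convex.

**Main Lemma.** *Let $A$ and $B=-A$ be disjoint measurable subsets of $S^n$, $n\ge2$. Suppose an admissible $G$ separates $A$ from $B$ at all but finitely many points. Suppose that near each exceptional point $v$ both sets are cones with apex $v$, and that either one cone is pointed or the two are opposite to each other. Then some layer sum is positive on $A$ and negative on $B$.*

*Proof.* First observe that if a bounded function $G$ on a sphere separates $A$ from $B$ at every point, then there are a continuous $\theta$ and a $\delta>0$ with

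$$G-\theta\ge\delta\ \text{ on }A,\qquad G-\theta\le-\delta\ \text{ on }B.\tag{2.1}$$

To see this, take a finite cover by neighbourhoods on which constant thresholds work, and combine the thresholds by a partition of unity. If $G$ is odd and $B=-A$, we may replace $\theta$ by its odd part.

Let $v$ be exceptional. Near $v$ we have $G=g+o$, where $g$ collects the terms with $\pi v\ne0$ and is continuous, and $o$ is an odd function of the direction $u$ from $v$. Since $G$ separates throughout a punctured neighbourhood, $o$ separates the two cones at every point of the sphere of directions. Let $\theta(u)$ satisfy (2.1) for $o$ on that sphere.

If the cones are opposite, take $\theta$ odd and put $h=-\theta$. Otherwise, exchanging $A,B$ and negating $G$ if necessary, suppose the cone of $A$ is pointed. Its closed set of directions $Z$ is disjoint from $-Z$. Choose a continuous $\psi$ with values in $[0,1]$, equal to $1$ on $Z$ and $0$ on $-Z$. With $M>\max|\theta|$, put

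$$h(u)=\psi(u)(M-\theta(u))-\psi(-u)(M-\theta(-u)).$$

Then $h$ is odd, and $h\le M-\theta$ with equality on $Z$. Hence $o+h\ge M+\delta$ on $A$ and $o+h\le M-\delta$ on $B$.

In either case add $h(\pi x/|\pi x|)$ to $G$, where $\pi$ is projection onto $v^\perp$. The new function separates at $v$, and by oddness at $-v$. The added term is continuous elsewhere, so no separation is lost.

After finitely many steps $G$ separates everywhere, and (2.1) holds with $\theta$ odd. Now $G-\theta$ is admissible, and we approximate it within $\delta/2$ by Lemma 1. ∎

## §3 Universal Rules in the Plane

By a *pattern* we mean an assignment of a label to each of the four pairs $(\sigma,\tau)\in\{\pm1\}^2$.

**Main Theorem.** *A rule $\Phi$ is universal if and only if there are $a,c\in\mathbb R^k$ such that every pattern has the form*

$$(\sigma,\tau)\mapsto\Phi(c+\sigma t+\tau a)\tag{3.1}$$

*for some $t\in\mathbb R^k$ for which the four vectors have no zero coordinate.*

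*Proof.* Given a point $v$ on a line $\ell=\{\lambda_\ell=0\}$, name the two rays of $\ell$ at $v$ by $\sigma=\pm1$ and its two sides by $\tau=\operatorname{sgn}\lambda_\ell$. The *corner* $(v,\ell,\sigma,\tau)$ consists of points close to $v$, on side $\tau$, and at a very small angle to ray $\sigma$. A labelling shows a pattern on the four corners of $(v,\ell)$.

*Necessity.* On these corners a vector $f=(f_1,\dots,f_k)$ of layer sums takes the values

$$c_v+\sigma t_{v,\ell}+\tau a_\ell .$$

Here $c_v$ comes from the constant and the lines missing $v$, $a_\ell$ is the weight of $\ell$, and $t_{v,\ell}$ comes from the other lines through $v$.

Suppose that every pair $(a,c)$ misses a pattern. The set of patterns (3.1) depends only on the order of the four numbers $\pm c_i\pm a_i$ for each $i$. It therefore depends only on the signs of $c_i,a_i$ and the comparison of $|c_i|$ with $|a_i|$.

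Take Elekes' grid [7]. It consists of the $2N^3$ integer points of $[1,N]\times[1,2N^2]$ and the $N^3$ lines $y=px+q$ with integers $1\le p\le N$, $1\le q\le N^2$. There are $N^4$ incidences. By placing disjoint thin triangles in the corners, against any fixed background label, we obtain bounded labellings showing all $(r^4)^{N^4}$ systems of patterns.

For each $i$, replace the $3N^3$ numbers $c_{v,i},a_{\ell,i}$ by integers in $[-3N^3,3N^3]$ with the same signs and the same order of absolute values. Once these integers are fixed, each incidence has at most $r^4-1$ possible patterns. So $\Phi$ implements at most

$$(6N^3+1)^{3kN^3}(r^4-1)^{N^4}$$

of the systems. For large $N$ this is less than $(r^4)^{N^4}$.

*Sufficiency.* Let $\chi$ be constant outside a square $K$. We work on $S^2$, call great circles lines, and make all geometric choices antipodally symmetric. Let $\mathcal L$ consist of the lines defining $\chi$, the side lines of $K$, and the equator. Extend $\chi$ to the lower cells in any way. The *nodes* are the vertices of $\mathcal L$ and the midpoints of its edges.

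Through each vertex draw one auxiliary line in each pair of opposite angles of $\mathcal L$. Through each midpoint draw one auxiliary line transverse to its edge. Choose each auxiliary line to contain no nodes except its own and the antipode.

From each node on the boundary of a cell, exactly one auxiliary ray enters the cell. Mark a point on this ray near the node. Join it to the node, and join consecutive marked points around the cell by *rim* segments. If the marked points are close enough to their nodes, this cuts the cell into a central polygon and a ring of quadrilaterals. Each quadrilateral lies along half of an edge and corresponds to exactly one corner at a vertex of $\mathcal L$.

The ends of a rim move independently on two distinct lines. So for generic marked points, the rim lines avoid all nodes, and only antipodal rims are collinear.

We now define an odd function $F:S^2\to\mathbb R^k$, constant on the faces of this subdivision. From each antipodal pair of vertices choose one, $v$, in the closed upper hemisphere. For each $\ell\in\mathcal L$ through $v$, choose $t_{v,\ell}$ so that (3.1) is the pattern of $\chi$ at $(v,\ell)$. On the quadrilateral of the corner $(v,\ell,\sigma,\tau)$ put

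$$F=c+\sigma t_{v,\ell}+\tau a.\tag{3.2}$$

On each upper central polygon let $F$ be any vector to which $\Phi$ gives the right label. Extend by oddness. Then $\Phi(F)=\chi$ on $K$.

We claim that $F$ has the same jump across all segments of the subdivision that lie on any one oriented line. Antipodal segments have equal jumps because $F$ is odd, and this settles the rim lines. On a line of $\mathcal L$ the jump is always $2a$. At a chosen vertex $v$, the function $F-c$ is odd about $v$, so the two segments of an auxiliary line at $v$ have equal jumps. At a midpoint the four values have the form $y\pm a$, $y'\pm a$, so both auxiliary segments have jump $y-y'$. This proves the claim.

Write $2w_\ell$ for the jump belonging to $\ell$, and put

$$G=\sum_\ell w_\ell\operatorname{sgn}\lambda_\ell ,$$

summed over $\mathcal L$, the auxiliary lines and the rim lines. We apply the Main Lemma to $G_i$, $A=\{F_i>0\}$ and $B=\{F_i<0\}$.

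Inside a face separation is automatic. Near a node, or near a point of a segment that lies on only one of the lines, $G-F$ has no jumps and so is constant. Hence $G_i$ separates there.

There remain the marked points and the finitely many points where the interior of a segment is crossed by another line. At most three faces meet at such a point. So $A$ is locally empty, everything, or a single angle. In the last case either the angle or its complement is pointed, or they are opposite half-planes.

The Main Lemma gives layer sums $f_i$ with $\operatorname{sgn}f_i=\operatorname{sgn}F_i$. Thus $\Phi(f)=\chi$ on $K$, and truncation supplies the label outside $K$. ∎

The first consequence holds for unbounded regions too, and with no exceptional points.

**Corollary A.** *Let $S$ be a finite union of closed convex polygons with nonempty interiors, bounded or not. There are three two-layer regions such that a point of the plane lies in $S$ if and only if it lies in at least two of them.*

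*Proof.* Let $\Phi$ be majority, $a=(2,-1,-1)$ and $c=(1,2,-2)$. Since $\Phi$ is odd,

$$\Phi(c+\sigma t+\tau a)=\sigma\,\Phi(t+\sigma c+\sigma\tau a).$$

So we must show that $\{j:\Phi(t+p_j)=1\}$ can be any subset of $\{1,2,3,4\}$, where

$$p_1=c+a=(3,1,-3),\qquad p_2=a-c=(1,-3,1),\qquad p_3=-p_1,\qquad p_4=-p_2 .$$

The sets $X_i=\{j:t_i+p_{j,i}>0\}$ can be chosen independently. Besides the empty and the full set, the choices are

$$X_1:\ 1,\ 12,\ 124;\qquad X_2:\ 4,\ 14,\ 134;\qquad X_3:\ 3,\ 23,\ 234 .$$

Taking one $X_i$ empty and another full produces these nine sets. Taking one $X_i$ empty, or full, produces the intersection, or union, of the other two. This gives the five remaining nontrivial sets:

$$2=12\cap23,\quad 123=12\cup23,\quad 13=1\cup3,\quad 24=124\cap234,\quad 34=134\cap234 .$$

Hence majority passes the test. Now run the sufficiency proof with the labelling of $S$ extended to the sphere as an odd function. Since $\Phi$ and $F$ are odd, $\Phi(F)=\chi$ on the whole sphere, and no truncation is needed.

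It remains to treat points on lines. In each of the choices above, the pair $\{1,4\}$ is split by at most one $X_i$, and so is $\{2,3\}$. Therefore at most one $f_i$ changes sign across any segment of $\mathcal L$.

Let $\mathcal M$ consist of $\mathcal L$ and all lines used by the $f_i$, and collect terms so that each line occurs once in each $f_i$. A neuron or its negation lets us give each term $\operatorname{sgn}\lambda$ either value on its own line. For lines outside $\mathcal L$ use $+1$ for all $i$. Their edges in $\mathcal M$ then get the output of an adjacent cell, which is correct. For lines of $\mathcal L$ let each $f_i$ take the larger of its two adjacent values. Since at most one sign changes, the output is the larger of the two adjacent outputs. This is correct because $S$ is the closure of its interior.

Finally, the indicator of a line is a layer sum. The average of the indicators of $N$ distinct lines through a point is $1$ there and at most $1/N$ elsewhere. Adding multiples of such averages, with $N$ large, corrects the finitely many vertices of $\mathcal M$ and changes no other sign. ∎

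**Corollary B.** *Some bounded polygonal region is not a Boolean function of two two-layer regions. Every bounded polygonal region is a union of four two-layer regions, and some are not unions of three.*

*Proof.* Let $\Phi$ be the union rule on $k$ inputs, and suppose $(a,c)$ passes the test. The constant pattern $-1$ forces $c_i<-|a_i|$ for every $i$. So no coordinate can be positive at both $(+,\tau)$ and $(-,\tau)$. The pattern $(\sigma,\tau)\mapsto\tau$ therefore needs two coordinates with $a_i>0$, and the pattern $-\tau$ needs two with $a_i<0$. Hence $k\ge4$.

Conversely take $c_i=-2$, $a=(1,1,-1,-1)$ and $t_i\in\{0,\pm2\}$. Each coordinate selects either no pair or any one pair $(\sigma,\tau)$ with $\tau=a_i$. So all patterns occur.

Negating inputs or the output preserves universality. Up to these changes, a nonconstant rule of two inputs is a single input, a union, or a product of signs. The first two fail by the above. For the product,

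$$\sum_{\sigma,\tau}\tau\prod_{i=1,2}(c_i+\sigma t_i+\tau a_i)=4(c_1a_2+c_2a_1).$$

The pattern $\tau$ requires this to be positive, and the pattern $-\tau$ requires it to be negative.

So each of the sixteen rules fails on some bounded region. Place these regions in disjoint squares. By truncation, every rule fails on their union. ∎

**Corollary C.** *The least $k$ for which a universal rule with $r$ labels exists satisfies*

$$4\log_5r\le k\le4\log_5r+O(\log\log r)\qquad(r\to\infty).$$

*Proof.* The $i$th sign in (3.1) is

$$\sigma\operatorname{sgn}(t_i+\sigma c_i+\sigma\tau a_i).\tag{3.3}$$

As $t_i$ varies, the four signs take at most five joint values. Hence $r^4\le5^k$.

For the upper bound take four blocks of $5j$ coordinates, one block for each choice $(c_i,a_i)=(\pm2,\pm1)$. Let $T$ be the set of $t$ that take each of the values $0,\pm2,\pm4$ exactly $j$ times in each block. Then $|T|=Q^4$, where

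$$Q=\frac{(5j)!}{(j!)^5}\ge\frac{5^{5j}}{(5j+1)^4}.$$

Add two coordinates with $(c_i,a_i,t_i)=(0,0,1)$ and $(0,1,0)$. They record $\sigma$ and $\tau$, so different pairs $(\sigma,\tau)$ never give the same vertex of the cube. Now $k=20j+2$, and each $t\in T$ gives four vertices, which together determine $t$.

For a set $J$ of pairs, let $N_J$ be the number of tuples of vertices occurring at $J$. These tuples occur equally often, since permutations within blocks act transitively on $T$. The four sign changes of $(\sigma,\sigma\tau)$ only permute the blocks in (3.3), apart from the outer sign, so they preserve $N_J$. The four images of $J$ cover each pair $|J|$ times.

Shearer's inequality [8] says that if projections cover each coordinate $p$ times, then the product of their sizes is at least the $p$th power of the size of the set. Thus $N_J\ge Q^{|J|}$.

Choose the values of $\Phi$ independently and uniformly, and fix a pattern. Let $E_t$ be the event that $t$ yields this pattern, and put $\mu=\sum_tP(E_t)=|T|r^{-4}$. Let $\Delta$ be the sum of $P(E_t\cap E_{t'})$ over ordered pairs sharing a vertex, equal pairs included. For $Q\ge r$,

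$$\Delta\le\sum_{J\ne\emptyset}\frac{|T|^2}{N_J}\,r^{|J|-8}\le\frac{15r}{Q}\,\mu^2 .$$

By Janson's inequality [9], the probability that no $E_t$ occurs is at most $e^{-\mu^2/(2\Delta)}\le e^{-Q/(30r)}$. If $Q>120\,r\ln r$ this is less than $r^{-4}$, so some $\Phi$ yields every pattern. That condition can be met with $5j=\log_5r+O(\log\log r)$. ∎

## §4 Regions in Space

**Theorem.** *Let $k(m)$ be the least $k$ such that every bounded union of cells of $m$ planes in $\mathbb R^3$ is, up to a null set, a threshold function of $k$ two-layer regions. Then*

$$k(m)=\Theta(m/\log m),$$

*and output weights $\pm1$ suffice for the upper bound. Moreover, for every $n\ge3$ and every $k$, some bounded polyhedral region of $\mathbb R^n$ is not any Boolean function of $k$ two-layer regions.*

We begin with notation and two lemmas. Fix $m$ planes $H=\{\lambda_H=0\}$. An *axis* is a line lying in two of them, and a *vertex* is a point on two axes. An *edge* is a segment between consecutive vertices of an axis. The planes through an axis divide space into open *wedges*. Once the planes are oriented, a wedge is *inward* if it lies on the positive side of both its bounding planes. Let $K$ be a box with all vertices in its interior.

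For an edge $e$ and $\rho=1,2,3$, let $D_\rho(e)$ be the interior of the convex hull of $e$ and a perpendicular disc of radius $\rho\eta$ about its midpoint. Take $\eta$ so small that:

(a) the closures of the $D_3(e)$ lie inside $K$, and meet one another, or a plane not containing $e$, only at endpoints of $e$;

(b) at a vertex, the closed cones formed by the $D_3(e)$ of two edges on different axes contain no opposite rays.

Then, for each wedge $w$ at the axis of $e$, the set $D_3(e)\cap w$ lies in a single cell.

**Lemma 2.** *Orient the planes. At each axis choose a family of inward wedges, no two sharing a bounding plane, and give each a height in $(0,1)$. Take a set of edges, no two consecutive on an axis. Pair each such edge $e$ with those wedges of the family at its axis whose height exceeds some number $b(e)$. Give each pair a value $\rho=\rho(e,w)\in\{1,2\}$. Then there is a two-layer region $R$ with*

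$$\bigcup_{(e,w)}D_{\rho}(e)\cap w\ \subset\ R\ \subset\ \bigcup_{(e,w)}D_{\rho+1}(e)\cap w .\tag{4.1}$$

*Proof.* Let $A_0$ be the left side of (4.1), and let $B_0$ be $K$ minus the right side.

At an axis $\ell$, assign a number $t$ to each half-plane bounding a wedge. The two half-planes of a wedge of the family get its height, their opposites get minus that height, and the others get $0$. Define $u_\ell$ as a function of the angle about $\ell$. It has limits $t+1$ and $t-1$ on the positive and negative sides of each half-plane, and is linear in the angle on each wedge.

Then $u_\ell$ is odd. On a wedge of the family it equals $1$ plus the height, and on every other wedge it is at most $1$. The difference $h_\ell=u_\ell-\sum_{H\supset\ell}\operatorname{sgn}\lambda_H$ is a continuous odd function of the angle. So

$$G=\sum_H\operatorname{sgn}\lambda_H+\sum_\ell h_\ell$$

is admissible. We check that it separates $A_0$ from $B_0$ at each point $x$ of the closure of $A_0$ that is not a vertex.

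If $x$ is on an edge of $\ell$, then $G-u_\ell$ is continuous near $x$. There $A_0$ consists of the paired wedges and $B_0$ of the others, and the heights give separation.

Otherwise $x$ lies in the open set $D_{\rho+1}(e)$ and in the closure of $w$, for some pair $(e,w)$. If $x\in w$, then $B_0$ misses a neighbourhood of $x$. If not, $x$ lies on exactly one plane $H$. Locally $A_0$ is on its positive side, since the wedge on the other side is not inward, and $B_0$ is on its negative side. As $G-\operatorname{sgn}\lambda_H$ is continuous at $x$, we again have separation.

At a vertex both sets are cones, and $A_0$ is pointed by (b) and the choice of edges. Apply the Main Lemma to $A=A_0\cup(-B_0)\subset S^3$, and truncate to $K$. ∎

The difference of two regions (4.1) can pick out, along each edge, the wedges of a single height. Patterns of this kind are known as blocky matrices [10]. We economize on them by Lupanov's device of forming groups of logarithmic size [11].

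A wedge shares a bounding plane with at most five others at its axis. So the wedges at each axis can be divided into six *classes*, within which no two share a plane. Put $s=\lfloor\frac14\log_2m\rfloor$ and $g=\lceil m/s\rceil$. Divide each class into *groups*, numbered $1,\dots,g$, of at most $s$ wedges each. Empty classes and groups are allowed.

**Lemma 3.** *For large $m$ there is a list of $2g$ orientations of the planes with the following property. Given any subset $X$ of any class, the groups of that class can be assigned distinct entries of the list so that, in each group, the inward wedges under its assigned orientation are exactly those in $X$.*

*Proof.* Choose all orientations independently at random. A given subset of a group is its set of inward wedges with probability at least $4^{-s}$. Within a class these events are independent for different groups or entries.

If the property fails, Hall's theorem gives $j\le g$ groups of one class, a subset of each, and $j-1$ entries, such that no other entry suits any of these groups. More than $g$ entries remain, and there are at most $3m^2$ classes. The probability of failure is therefore at most

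$$3m^2\sum_{j\ge1}\left(g2^s\cdot2g\cdot e^{-g/4^s}\right)^j .$$

This tends to $0$, since $g/4^s\ge\sqrt m/s$. ∎

*Proof of the Theorem.* Let $S$ be a bounded union of cells. For each edge $e$ and each class at its axis, apply Lemma 3 to the set $X$ of wedges $w$ in that class with $D_3(e)\cap w\subset S$. Number the edges consecutively along each axis.

Fix a class number, a parity, and an entry of the list. There are $24g$ such choices. At each axis, take as family the inward wedges of that class, giving height $i/(g+1)$ to those in group $i$. Take the edges $e$ of the given parity for which some group $i(e)$ was assigned this entry.

Apply Lemma 2 twice. For a region $R$, pair $e$ with the wedges of the family in groups $i\ge i(e)$. Use $\rho=2$ if $D_3(e)\cap w\subset S$, and $\rho=1$ otherwise. For a region $R'$, use the groups $i>i(e)$ and interchange the two values of $\rho$.

Consider the disjoint pieces $D_3(e)\cap w$. In a piece used by both regions, $R'\subset R$ if the piece is in $S$, and $R\subset R'$ if it is not. A piece used only by $R$ belongs to group $i(e)$, so it lies in $S$, and there $1_R-1_{R'}=1$ on $D_2(e)\cap w$. Every piece in $S$ arises in this way for one of the choices. Hence the sum of the $24g$ differences $1_R-1_{R'}$ is at most $0$ off $S$, at least $0$ on $S$, and at least $1$ on $S\cap\bigcup_eD_2(e)$.

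To cover the rest of $S$, fix any orientation. Split $S\setminus\bigcup_eD_2(e)$ into sixteen parts, according to the sign $\epsilon$ of $\lambda_H(x)$ for the nearest plane $H$ and the octant of $x-v$ for the nearest vertex $v$. Let $A_0$ be one part, and put $B_0=K\setminus S$.

At each vertex both sets are cones, and $A_0$ is pointed. Any other common point of their closures lies on exactly one plane, since the open sets $D_2(e)$ cover the interiors of the edges. At such a point $\epsilon\sum_H\operatorname{sgn}\lambda_H$ separates. The Main Lemma and truncation give a two-layer region $R''$ with $A_0\subset R''\subset S$. Therefore

$$S=\Big\{\sum(1_R-1_{R'})+\sum1_{R''}\ge1\Big\},$$

and $k(m)\le48g+16=O(m/\log m)$.

For the lower bounds, consider the $2^{M^2}$ unions of the prisms

$$x<1,\qquad jx<y<(j+1)x,\qquad i<z<i+1\qquad(1\le i,j\le M).$$

They use $2M+3$ planes. Given layer sums $f_1,\dots,f_k$, choose generic $z_i\in(i,i+1)$ and $s_j\in(j,j+1)$, and then a small $\varepsilon>0$. Each of the sums satisfies

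$$f(\varepsilon,\varepsilon s_j,z_i)=\alpha_i+\beta_j ,$$

where $\beta_j$ comes from the planes containing the $z$-axis and $\alpha_i$ from the remaining terms. The signs of these values are determined by the order of the $2M$ numbers $\alpha_i,-\beta_j$. So if $P$ rules together implement all the unions, then

$$2^{M^2}\le P\,(2M)^{2Mk}.$$

There are at most $2^{k^2+1}$ threshold rules, which gives $k(m)=\Omega(m/\log m)$. There are $2^{2^k}$ Boolean rules, so no fixed $k$ serves for all $M$. For $n>3$, take the product of such a region with a cube and restrict the net to a generic parallel copy of $\mathbb R^3$ meeting it. ∎
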